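# Minimal-time exterior controls for a 1-D fractional heat equation: non-attainment and a sharp lower bound on the number of impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation for $(-\partial_x^2)^s$, $\frac12<s<1$, on $(-1,1)$, steered to a positive trajectory by a non-negative control in a bounded exterior open set $\mathcal O$. Antil, Biccari, Ponce, Warma and Zamorano obtained a Radon measure control in the minimal time $T_{\min}$ when $\mathcal O$ is at positive distance from the interval. We show that this hypothesis cannot be removed. For every symmetric $\mathcal O$ touching the interval, there are data for which no measure achieves $T_{\min}$ and all minimizing sequences tend to zero in $L^1$. At positive distance, we prove that a non-negative control reaching the trajectory at time $T$ can pause, near the instant $T-\tau$, for at most a constant times $\tau^{2s/(2s-1)}$ as $\tau\downarrow0$. The constant is explicit. For target controls continuous in time it is optimal: for symmetric $\mathcal O$ and suitable data, every minimal-time control is a train of point impulses at instants $t_k$ with $T_{\min}-t_k\sim A_sk^{1-2s}$.

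## 1. Introduction

Let $\frac12<s<1$ and let $\mathcal O\subset\mathbb R\setminus[-1,1]$ be nonempty, bounded and open. This paper deals with non-negative controls $g$ for the system

$$
\begin{cases}
\partial_tu+(-\partial_x^2)^su=0&\text{in }(-1,1)\times(0,T),\\
u=g\chi_{\mathcal O}&\text{in }(\mathbb R\setminus(-1,1))\times(0,T),\\
u(\cdot,0)=u_0&\text{in }(-1,1).
\end{cases}\tag{1.1}
$$

The target is a trajectory $\widehat u$ generated by a bounded control $\widehat g\ge\alpha>0$. Call $\mathcal O$ *separated* if $\overline{\mathcal O}\cap[-1,1]=\emptyset$. For separated regions, [2, Theorem 2.6] states that the minimal controllability time is achieved by a Radon measure, and the simulations in [2] display a few large impulses. We ask whether separation is needed, and how sparse the measure can be.

For the classical heat equation, the minimal time and its measure controls were introduced by Lohéac, Trélat and Zuazua [13]. For finite-dimensional systems with a real eigenvalue, finitely many impulses suffice [14]. The closest result to ours is due to Lohéac [12], who obtained a minimal-time boundary control that is a countable sum of impulses. Interior controls for the fractional equation are treated in [4]. To our knowledge, neither question has been answered for (1.1).

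Our results are the following.

- (i) If $\mathcal O$ is symmetric and not separated, the minimal time is not attained for some data (Theorem 2.2). Minimizing controls escape to $\pm1$ and lose all their mass.
- (ii) If $\mathcal O$ is separated, every non-negative control, optimal or not, must act with an explicit minimal frequency as $t\uparrow T$ (Theorem 2.3). In particular, finitely many impulses never suffice.
- (iii) If $\mathcal O$ is symmetric and separated, there are data whose minimal-time controls attain this bound, constant included. They act only at the two points of $\overline{\mathcal O}$ farthest from the interval (Theorem 2.4).

The mechanism is nonlocal. On the high even modes, an exterior impulse has the same effect as a source at $\pm1$ acting at *earlier* times, and this source is positive for short delays (Lemma 3.3). Such sources correspond to singular boundary data in the sense of [1]; see [5] for their use as controls.

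Section 2 contains the statements. Section 3 establishes the mechanism just described, and Section 4 proves three lemmas on real exponentials. The theorems are proved in Section 5, and Section 6 lists open questions.

## 2. Notations, main results and preliminaries

### 2.1. Eigenfunctions and controls

Let $(\lambda_n,\varphi_n)$ be the orthonormal eigenpairs of $(-\partial_x^2)^s$ on $(-1,1)$ with zero exterior condition. We write

$$
\rho=\tfrac1{2s},\qquad p=\rho+\tfrac12,\qquad d=d(y)=|y|-1,\qquad D=\sup_{\mathcal O}d,\qquad b_s=\tfrac{\sin\pi s}{\pi}.
$$

The kernel of the operator is $K(x)=C_sx^{-1-2s}=b_s\int_0^\infty v^{2s}e^{-vx}dv$ for $x>0$. For $|y|>1$ put

$$
f_n(y)=-\mathcal N_s\varphi_n(y)=\int_{-1}^1K(|x-y|)\varphi_n(x)\,dx .
$$

By [6], $|\varphi_n|\le C_n(1-|x|)^s$ and $\varphi_1\ge c(1-|x|)^s$. Hence

$$
|f_n|\le C_nd^{-s},\qquad f_1\ge c\,d^{-s}\qquad(0<d\le D).\tag{2.1}
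$$

Throughout, $u_0,\widehat u_0\in L^2(-1,1)$ and $\alpha\le\widehat g\in L^\infty(\mathcal O\times(0,\infty))$.

**Definition 2.1.** A *control in time $T$* is a non-negative Radon measure $g$ on $(\overline{\mathcal O}\setminus\{\pm1\})\times[0,T]$ such that $\int d^{-s}dg<\infty$ and

$$
\int e^{-\lambda_n(T-t)}f_n(y)\,(dg-\widehat g\,dy\,dt)=e^{-\lambda_nT}(\widehat u_0-u_0,\varphi_n)\qquad(n\ge1).\tag{2.2}
$$

The time $T_{\min}$ is the infimum of the $T$ for which there is a control in $L^\infty(\mathcal O\times(0,T))$.

Identity (2.2) is the transposition identity of [2], with $u(T)=\widehat u(T)$, tested on the eigenfunctions. By (2.1), the integrability condition is needed for it to make sense. We omit the requirement $L^2((0,T);\widetilde H_0^s(\mathcal O))$ of [2], which is incompatible with $\widehat g\ge\alpha$ when $s>\frac12$. A control in time $T$, continued by $\widehat g$, is a control in every later time.

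### 2.2. Main results

**Theorem 2.2.** *Assume $\mathcal O=-\mathcal O$ and $1\in\overline{\mathcal O}$. Let $\widehat u$ be the positive steady state associated with $\widehat g\equiv1$. There is $u_0\in L^2(-1,1)$ such that $0<T_{\min}<\infty$ and the following hold.*

1. *There is no control in time $T_{\min}$.*
2. *If $g_j$ are controls in times $T_j\to T_{\min}$, then the total mass of $g_j$ tends to zero, whereas $\int d^{-s}dg_j$ eventually stays between two positive constants.*

For the next statements, set

$$
\omega(\tau)=\Big(2s\cos\frac{\pi}{4s}\cdot\tau\Big)^{-\frac{2s}{2s-1}},\qquad
\Delta(\tau)=\frac{2\pi}{\omega(\tau)},\qquad
A_s=\Big(\frac{2s-1}{2\pi}\Big)^{2s-1}\Big(2s\cos\frac\pi{4s}\Big)^{-2s},
$$

so that $N(\tau):=\int_\tau^\infty dt/\Delta(t)=(A_s/\tau)^{1/(2s-1)}$. For separated $\mathcal O$ and given $T$, let

$$
w(d)=\frac{K(d)+K(2+d)}{K(D)+K(2+D)},\qquad
\widehat a(\tau)=\int_{\mathcal O}w(d)\,\widehat g(y,T-\tau)\,dy,\qquad
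\Theta=\frac{\operatorname{ess\,lim\,sup}_{\tau\downarrow0}\widehat a}{\operatorname{ess\,lim\,inf}_{\tau\downarrow0}\widehat a}.
$$

Then $1\le\Theta<\infty$, and $\Theta=1$ whenever $\widehat g(\cdot,t)$ converges in $L^1(\mathcal O)$ as $t\uparrow T$.

**Theorem 2.3.** *Let $\mathcal O$ be separated, let $g$ be any control in a time $T>0$, and let $\theta>\sqrt\Theta$. Then $g$ has no mass at $t=T$, and there are $c,C>0$ such that, for all small $\tau>0$,*

$$
c\,\Delta(\tau)\le g\Big(\overline{\mathcal O}\times\big(T-\tau,\ T-\tau+\theta\Delta(\tau)\big)\Big)\le C\Delta(\tau).
$$

*Consequently, the time support of $g$ has at least $(\Theta^{-1/2}-o(1))N(\tau)$ points in $[0,T-\tau]$.*

**Theorem 2.4.** *Let $\mathcal O=-\mathcal O$ be separated. There are $u_0,\widehat u_0>0$ and a continuous $\widehat g=\widehat g(t)$ such that $0<T_{\min}<\infty$, controls in time $T_{\min}$ exist, and each of them has the form*

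$$
g=\sum_{k\ge1}\big(g_k^+\delta_{1+D}+g_k^-\delta_{-1-D}\big)\otimes\delta_{t_k},\qquad g_k^++g_k^->0,\quad t_1<t_2<\cdots,
$$

*with*

$$
\lim_{k\to\infty}k^{2s-1}(T_{\min}-t_k)=A_s .
$$

Thus, for $\Theta=1$, neither the exponent nor the constant in Theorem 2.3 can be improved, even for minimal-time controls.

### 2.3. Known results

By [10, Theorem 1, Propositions 1 and 3], the $\lambda_n$ are simple and

$$
\lambda_n=\Big(\frac{n\pi}2-\frac{(1-s)\pi}4\Big)^{2s}+O(1/n).\tag{2.3}
$$

Moreover, for large $n$, $\varphi_n$ is even if $n$ is odd and odd if $n$ is even. The eigenvalues are therefore uniformly separated and $\sum1/\lambda_n<\infty$. Schwartz's inequality [4, Theorem 2.4], after a translation, gives

$$
\sum|c_n|e^{-\lambda_n\tau_2}\le C(\tau_1,\tau_2)\Big\|\sum c_ne^{-\lambda_n\tau}\Big\|_{L^1(\tau_1,\tau_2)}\qquad(0\le\tau_1<\tau_2).\tag{2.4}
$$

We also use Laplace inversion in a sector. Suppose that $F$ is holomorphic on $\{|\lambda|\ge R,\ |\arg\lambda|\le\vartheta\}$, where $\vartheta>\pi/2$, and that $|F|\le M|\lambda|^{-a}$ there, with $a>0$. Let $\check F(\sigma)=\frac1{2\pi i}\int e^{\lambda\sigma}F\,d\lambda$, the integral being taken along the boundary. Then $\check F$ is real-analytic on $(0,\infty)$, its Laplace transform is $F$ for $\lambda>2R$, and

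$$
|\check F(\sigma)|\le CM\sigma^{a-1}e^{2R\sigma}.\tag{2.5}
$$

## 3. The nonlocal normal derivatives of the eigenfunctions

Fix $\vartheta_0\in(\pi\rho/2,\pi/2)$ and let $\Sigma=\{|\arg z|\le\vartheta_0\}$. We always write $\lambda=\mu^{2s}$. When $\mu$ ranges over $\Sigma$, $\lambda$ ranges over a sector wider than a half-plane.

### 3.1. The half-line kernel

We start from the Wiener–Hopf factor used by Kwaśnicki [9]. Put

$$
W(z)=\frac{1+z^2}{1-(-z^2)^s}\quad(z\notin\mathbb R),\qquad
X(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{z\log W(i\xi)}{z^2+\xi^2}\,d\xi\Big)\quad(\operatorname{Re}z>0).
$$

The function $W$ is holomorphic and zero-free, and $W(i\xi)>1$ for $\xi\neq0$. For $v>0$ its boundary values are $W(v\pm i0)=(1+v^2)/(1-e^{\mp i\pi s}v^{2s})$.

On the imaginary axis, $X(z)X(-z)=|X(z)|^2=W(z)$. This relation continues $X$ without zeros to $\mathbb C\setminus(-\infty,0]$. The substitution $\xi\mapsto1/\xi$ gives $X(z)=z^{1-s}X(1/z)$, and so $|X(z)|\asymp(1+|z|)^{1-s}$.

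Let $Y(z)=X(z)/(1+z^2)$, so that $Y(1/z)=z^{1+s}Y(z)$. Since $0<\log W(i\xi)\le C\xi^{2s}$ and $1<2s<2$, we have in $\Sigma$

$$
X(z),\,Y(z)=1+\kappa z+O(|z|^{2s}),\qquad \kappa=\frac1\pi\int_0^\infty\frac{\log W(i\xi)}{\xi^2}\,d\xi>0.\tag{3.1}
$$

For $\mu\in\Sigma$ and $x>0$ define

$$
m_0(\lambda,x)=b_s\mu^{-1-s}\int_0^\infty v^{2s}e^{-vx}Y(v/\mu)\,dv=x^{-s}\mathcal R(\mu x),\qquad
\mathcal R(\zeta)=b_s\int_0^\infty v^{s-1}e^{-v}Y(\zeta/v)\,dv .
$$

The two integrals show that

$$
|m_0(\lambda,x)|\le Cx^{-s}(1+|\mu|x)^{-1-s}.\tag{3.2}
$$

Cauchy's formula around the cut gives $1/X(z)=b_s\int_0^\infty v^{2s}Y(v)(v+z)^{-1}dv$. Therefore

$$
\mathcal L(\lambda,z):=\int_0^\infty e^{-zx}m_0(\lambda,x)\,dx=\frac{\mu^{s-1}}{X(z/\mu)}\qquad(\lambda,z>0).\tag{3.3}
$$

**Lemma 3.1.** *For $\lambda>0$ we have $m_0(\lambda,x)=\int_0^\infty e^{-\lambda\sigma}k_0(\sigma,x)\,d\sigma$, where*

$$
k_0(\sigma,x)\asymp\frac{\min(x,\sigma^\rho)^{1-s}}{\max(x,\sigma^\rho)^{1+2s}}\qquad(\sigma,x>0).
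$$

*Proof.* Define $k_0$ by Laplace inversion. It is analytic and satisfies $k_0(\sigma,x)=x^{-3s}k_0(\sigma x^{-2s},1)$. It suffices to find the behavior of $k_0(\cdot,1)$ at both ends and to prove that it is strictly positive.

**Step 1.** As $\zeta\to\infty$ in $\Sigma$, we have $\mathcal R(\zeta)\sim C_s\zeta^{-1-s}$. Near zero, write

$$
\mathcal R(\zeta)-\frac1{\Gamma(1-s)}=b_s\int_0^\infty v^{s-1}\big(Y(\zeta/v)-1\big)dv+b_s\int_0^\infty v^{s-1}(e^{-v}-1)\big(Y(\zeta/v)-1\big)dv .
$$

The first term equals $c_*\zeta^s$, by scaling and analyticity. The second is $O(|\zeta|)$, and it is asymptotic to $-\kappa\zeta/\Gamma(2-s)$ by dominated convergence. Hence $\mathcal L(1,z)=z^{s-1}+c_*z^{-1}+O(z^{s-2})$ as $z\to+\infty$. But $\mathcal L(1,z)=z^{s-1}/X(1/z)$, so $c_*=0$.

Rescaling the inversion contour and using Hankel's formula, we obtain

$$
k_0(\sigma,1)\sim\frac{C_s}{\Gamma(p)}\sigma^{p-1}\quad(\sigma\to0),\qquad
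k_0(\sigma,1)\sim\frac{-\kappa}{\Gamma(2-s)\Gamma(-\rho)}\sigma^{-1-\rho}\quad(\sigma\to\infty).
$$

Both constants are positive.

**Step 2.** We prove $k_0\ge0$ by the argument behind Fristedt's formula [3, Chapter VI]. The key identity is

$$
\Xi(\xi,\lambda):=\mu^{2-2s}W(i\xi/\mu)=\frac{\lambda^{1/s}-\xi^2}{\lambda-|\xi|^{2s}}=\frac1s\int_0^1\big(t|\xi|^{2s}+(1-t)\lambda\big)^{1/s-1}dt .
$$

The expression $t|\xi|^{2s}+(1-t)\lambda$ is the Fourier–Laplace exponent of a symmetric stable process paired with a drift. Since $0<1/s-1<1$, Bochner subordination and superposition give probability measures $\pi_r$ on $\mathbb R\times[0,\infty)$, symmetric in $x$, with

$$
e^{-r\Xi(\xi,\lambda)}=\int e^{i\xi x-\lambda\sigma}\,d\pi_r(x,\sigma).
$$

They do not charge $\{x=0\}$, because $\Xi(\xi,0)=|\xi|^{2-2s}$.

By (3.3), $\log\mathcal L=-\frac1\pi\int_0^\infty\frac{z\log\Xi}{z^2+\xi^2}d\xi$. Inserting $\log\Xi=\int_0^\infty(e^{-r}-e^{-r\Xi})\,dr/r$, we find

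$$
\log\mathcal L(\lambda,z)=\frac12\int_0^\infty\Big(\int e^{-z|x|-\lambda\sigma}d\pi_r-e^{-r}\Big)\frac{dr}r.\tag{3.4}
$$

Restrict $r$ to $[1/j,j]$ and exponentiate. This exhibits $\mathcal L$ as a pointwise limit of Laplace transforms of positive measures, so it is such a transform itself. As $\mathcal L$ is the double Laplace transform of $k_0$, we get $k_0\ge0$.

**Step 3.** By (3.4), $-\partial_\lambda\log\mathcal L$ is the Laplace transform of a nonzero positive measure $\Pi$ on the open quadrant. By the homogeneity of $\mathcal L$, its support is invariant under $(\sigma,x)\mapsto(t^{2s}\sigma,tx)$. Fix $(\sigma_1,x_1)$ in the support with $\sigma_1,x_1>0$.

Comparing transforms gives $\sigma k_0=\Pi*k_0$ almost everywhere. By Fatou's lemma, $\sigma k_0\ge\Pi*k_0$ everywhere in the quadrant. If $k_0(\sigma,1)=0$, it follows that $k_0(\sigma-t^{2s}\sigma_1,1-tx_1)=0$ for all small $t>0$. The ratio $(\sigma-t^{2s}\sigma_1)/(1-tx_1)^{2s}$ is not constant, so $k_0(\cdot,1)$ vanishes on an interval. This contradicts its analyticity and Step 1. ∎

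### 3.2. From the half-line to the interval

The next proof follows the Riemann–Hilbert method as used by Chigansky and Kleptsyna [7]. An exact representation of $\varphi_n$ was also obtained recently by Zhang [15]. What we need here is holomorphic dependence on $\lambda$.

**Lemma 3.2.** *There are functions $m_\pm(\lambda,x)$, holomorphic in $\lambda$ for large $\mu\in\Sigma$, and numbers $\beta_n$ with $c\le|\beta_n|\le C\lambda_n^2$, such that for large $n$*

$$
f_n(1+x)=\beta_nm_\pm(\lambda_n,x)\qquad(x>0),
$$

*where the sign is the parity of $\varphi_n$. Moreover,*

$$
|m_\pm-m_0|\le C|\lambda|^{-1}\min(x,|\lambda|^{-\rho})^{1-s},\tag{3.5}
$$

*and, in $C^1$ of every compact subinterval of $(0,\infty)$,*

$$
\lambda^pm_\pm=K(x)\pm K(2+x)-\kappa\lambda^{-\rho}\big(K'(x)\mp K'(2+x)\big)+O(|\lambda|^{-1}).\tag{3.6}
$$

*Proof.* **Step 1.** Let $\lambda=\lambda_n$ and

$$
E(z)=\int_{-1}^1e^{-z(1-x)}\varphi_n(x)\,dx,\qquad
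Q(z)=\int_0^\infty e^{-zx}f_n(1+x)\,dx=b_s\int_0^\infty\frac{v^{2s}E(v)}{v+z}\,dv .
$$

Since $|E(v)|\le C_n(1+v)^{-1-s}$, the function $P(z)=X(z/\mu)Q(z)$ is holomorphic off $(-\infty,0]$ and bounded for $\operatorname{Re}z\ge0$.

On $\mathbb R$ we have $(-\partial_x^2)^s\varphi_n-\lambda\varphi_n=-f_n\chi_{\{|x|>1\}}$ in the sense of distributions. Indeed, the difference is supported in $\{\pm1\}$. By (2.1) and the boundary decay of $\varphi_n$, its action on any test function rescaled to width $\epsilon$ around $\pm1$ is $O(\epsilon^{1-s})$, so it vanishes. Fourier transformation and analytic continuation give

$$
\big(\lambda-(-z^2)^s\big)E(z)=Q(-z)\pm e^{-2z}Q(z)\qquad(z\notin\mathbb R).\tag{3.7}
$$

Multiplying by $X(-z/\mu)$, we obtain for $\operatorname{Re}z\ge0$

$$
P(-z)=\frac{\lambda(1+z^2/\mu^2)}{X(z/\mu)}E(z)\mp\frac{W(z/\mu)}{X(z/\mu)^2}e^{-2z}P(z).
$$

Thus $P$ has polynomial growth, and $P(-v-i0)-P(-v+i0)=\pm2i\,h(v/\mu)e^{-2v}P(v)$ for $v>0$, where

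$$
h(z)=\frac{\sin(\pi s)\,z^{2s}(1+z^2)}{X(z)^2\,(1-2z^{2s}\cos\pi s+z^{4s})}.
$$

Define

$$
\mathcal S_\mu P(z)=\pm\frac1\pi\int_0^\infty\frac{h(v/\mu)e^{-2v}P(v)}{v+z}\,dv .
$$

By Plemelj's formula, $P-\mathcal S_\mu P$ is entire. It has polynomial growth and is bounded on $(0,\infty)$, so it equals a constant $P_\infty$.

**Step 2.** In $\Sigma$ we have $|h(z)|\le C|z|^{2s}$ and, by (3.1),

$$
h(z)=\sin(\pi s)\,z^{2s}\big(1-2\kappa z+O(|z|^{2s})\big).
$$

For $\mu\in\Sigma$, the operator $\mathcal S_\mu$ therefore has norm $O(|\lambda|^{-1})$ on bounded continuous functions on $\{\operatorname{Re}z\ge0\}$. For large $\mu$, the function $P_\mu=(I-\mathcal S_\mu)^{-1}1=1+O(|\lambda|^{-1})$ depends holomorphically on $\mu$. Moreover, $P_\mu-1$ is the Laplace transform of

$$
\eta(x)=\pm\frac1\pi\int_0^\infty h(v/\mu)e^{-(2+x)v}P_\mu(v)\,dv
=\pm\frac1\lambda\Big(K(2+x)+\frac{2\kappa}\mu K'(2+x)+O(|\lambda|^{-1})\Big).
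$$

This expansion is uniform for $x\ge0$ and may be differentiated in $x$. Set

$$
m_\pm(\lambda,x)=m_0(\lambda,x)+\int_0^xm_0(\lambda,x')\,\eta(x-x')\,dx'.
$$

At $\lambda=\lambda_n$ we have $Q=P_\infty P_\mu/X(\cdot/\mu)$. By (3.3), this is the required representation, with $\beta_n=P_\infty\mu^{1-s}$. Estimate (3.5) follows from (3.2) and $|\eta|\le C/|\lambda|$.

**Step 3.** By (3.1), $\lambda^pm_0=K-\kappa K'/\mu+O(|\lambda|^{-1})$ locally in $C^1$. By (3.3) and analytic continuation,

$$
\int_0^\infty m_0\,dx=\mu^{s-1},\qquad\int_0^\infty x\,m_0\,dx=\kappa\mu^{s-2}.
$$

Expand $\eta(x-x')$ to first order in $x'$ and use $|\lambda^pm_0(\lambda,x')|\le Cx'^{-1-2s}$. This gives

$$
\lambda^p(m_\pm-m_0)=\lambda\eta(x)-\frac{\kappa\lambda}\mu\eta'(x)+O(|\lambda|^{-1})
=\pm\Big(K(2+x)+\frac\kappa\mu K'(2+x)\Big)+O(|\lambda|^{-1}).
$$

The derivative $\eta(0)m_0+m_0*\eta'$ is treated in the same way, and (3.6) follows.

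Since $|f_n(2)|\le C$, (3.6) gives the upper bound on $\beta_n$. For the lower bound, (3.7) and $|Q(i\xi)|\le2|P_\infty|$ yield

$$
|E(i\xi)|\le\min\Big(\sqrt2,\ \frac{4|P_\infty|}{\big||\xi|-\mu\big|}\Big).
$$

Use the first bound where $\big||\xi|-\mu\big|<\frac12$ and the second elsewhere. Plancherel's identity gives $2\pi\le4+C|P_\infty|^2$. ∎

In particular, for $0<x\le D$,

$$
|m_\pm|\le Cx^{-s},\qquad\lim_{x\downarrow0}\Gamma(1-s)x^sm_\pm(\lambda,x)=1.\tag{3.8}
$$

Thus $\beta_n$ is a boundary trace of $f_n$. Given $L>0$, let $\Lambda$ be the set of eigenvalues $\lambda_n\ge L+1$ whose eigenfunction is even.

**Lemma 3.3.** *There are $L>0$ and $\sigma_0\in(0,1)$ such that the following hold for $\lambda_n\in\Lambda$ and $y\in\overline{\mathcal O}\setminus\{\pm1\}$.*

1. *We have $f_n(y)=\beta_n\int_0^\infty e^{-\lambda_n\sigma}k(\sigma,d)\,d\sigma$, with $k$ independent of $n$ and*

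$$
k\ge c\,d^{1-s}\sigma^{p-1}\ \ (\sigma\le\sigma_0),\qquad |k|\le Cd^{1-s}e^{L\sigma}\ \ (\sigma\ge\sigma_0),\qquad \int_{\mathcal O}|k|\,dy\le C\sigma^{p-2}e^{L\sigma}.
$$

2. *If $\mathcal O$ is separated, then $|f_n(1+D)|\ge c\lambda_n^{-2}$ and*

$$
f_n(y)=f_n(1+D)\,w(d)\Big(1+\int_0^\infty e^{-\lambda_n\sigma}r(\sigma,d)\,d\sigma\Big).
$$

*Here $r$ is independent of $n$, $|r|\le C(D-d)\sigma^{\rho-1}e^{L\sigma}$, and $r\ge D-d$ for $\sigma\le\sigma_0$.*

*Proof.* Let $k$ be the inverse Laplace transform of $m_+$. By (3.5) and (2.5),

$$
|k-k_0|\le C\min(d,\sigma^\rho)^{1-s}e^{C\sigma}.
$$

Together with Lemma 3.1, this gives both upper bounds. It also gives the lower bound when $d$ and $\sigma$ are both small. For $d$ bounded away from zero, (3.6) gives

$$
k=\frac{\sigma^{p-1}}{\Gamma(p)}\big(K(d)+K(2+d)+O(\sigma^\rho)\big)\qquad(\sigma\to0),
$$

which completes (1).

For (2), the lower bound on $f_n(1+D)$ follows from (3.6), and so does

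$$
\frac{m_+(\lambda,d)}{m_+(\lambda,D)}=w(d)\Big(1+\kappa\big(e(d)-e(D)\big)\lambda^{-\rho}+O\big((D-d)|\lambda|^{-1}\big)\Big).
$$

The factor $D-d$ appears because the remainder is $O(|\lambda|^{-1})$ in $C^1$ and vanishes at $d=D$. Here

$$
e(d)=\frac{K'(2+d)-K'(d)}{K(d)+K(2+d)}=\frac{1+2s}{d}\cdot\frac{1-t^{2+2s}}{1+t^{1+2s}},\qquad t=\frac d{2+d}.
$$

Since $e'<0$, we have $e(d)-e(D)\ge c(D-d)$. By (2.5),

$$
r=\frac{\kappa(e(d)-e(D))}{\Gamma(\rho)}\sigma^{\rho-1}+O\big((D-d)e^{L\sigma}\big),
$$

and the claims follow because $\rho<1$. ∎

From now on $L$, $\sigma_0$ and $\Lambda$ are fixed.

**Lemma 3.4.** *Let $g_j\ge0$ be bounded functions on $\mathcal O\times(0,T)$. Suppose that their errors in (2.2) tend to zero for each $n$ and are bounded by $C\lambda_n^2$. Then $T_{\min}\le T$.*

*Proof.* Fix a compact interval $J\subset\mathcal O$. No $f_n$ vanishes identically on $J$, since otherwise analyticity and the expansion at infinity would make all moments of $\varphi_n$ vanish. With Lemma 3.2, this gives $\|f_n\|_{L^1(J)}\ge c\lambda_n^{-2}$ for all $n$.

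Apply (2.4) for each $y\in J$ and integrate. For every $\epsilon>0$ we get

$$
\sum|c_n|e^{-2\epsilon\lambda_n}\le C_\epsilon\int_0^{2\epsilon}\!\!\int_J\Big|\sum c_ne^{-\lambda_n\tau}f_n(y)\Big|\,dy\,d\tau .
$$

By duality, every state $z\in L^2$ is steered to zero in time $2\epsilon$ by a signed exterior datum bounded by $C_\epsilon\|z\|$.

Continue $g_j$ by $\widehat g$ on $(T,T+\epsilon)$. The error at time $T+\epsilon$ tends to zero in $L^2$. For large $j$ it is removed by a perturbation of $\widehat g$ of size at most $\alpha$. Thus $T_{\min}\le T+3\epsilon$. ∎

**Remark 3.5.** The bound $c\lambda_n^{-2}$ replaces the uniform lower bound stated in [2, Lemma 3.5]. That bound cannot hold for separated regions, where $\sum_nf_n(y)^2$ is bounded.

## 4. Real exponentials

Let $\mathcal E$ be the space of real series $\psi(\tau)=\sum_{\ell\in\Lambda}c_\ell e^{-\ell\tau}$ that converge absolutely for all $\tau>0$. We set $\psi=0$ on $(-\infty,0]$.

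An *annihilator* is a finite signed measure $\nu$, compactly supported in $[0,\infty)$, whose transform $H(\lambda)=\int e^{-\lambda\tau}d\nu$ vanishes on $\Lambda$. For such a measure,

$$
|H|\le\|\nu\|\,|B|\quad\text{on }\{\operatorname{Re}\lambda\ge0\},\qquad B(\lambda)=\prod_{\ell\in\Lambda}\frac{\ell-\lambda}{\ell+\lambda}.
$$

By (2.3), the counting function of $\Lambda$ is $t^\rho/\pi+O(1)$. For $\lambda=a+i\xi$ with $a,\xi>0$, the function $t\mapsto\log\big|\frac{t+\lambda}{t-\lambda}\big|$ is unimodal, with maximum $\operatorname{arsinh}(a/\xi)$. Integrating by parts and using $\int_0^\infty\log(1+z/t)\,d(t^\rho)=\pi z^\rho/\sin\pi\rho$, we obtain

$$
-\log|B(a+i\xi)|=\frac{\operatorname{Im}(\xi+ia)^\rho}{\cos(\pi\rho/2)}+O(a/\xi).
$$

Now $\operatorname{Im}(\xi+ia)^\rho\le\rho\xi^{\rho-1}a$, with asymptotic equality as $a/\xi\to0$. The frequency $\omega(\tau)$ was chosen so that $\rho\,\omega^{\rho-1}=\tau\cos(\pi\rho/2)$, and $\tau\omega(\tau)\to\infty$ as $\tau\to0$. Finally, $|B(a+i\xi)|$ increases with $|\xi|$. Hence for each $\epsilon>0$ there is $\epsilon'>0$ such that, for small $\tau$,

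$$
|B(a\pm i\omega(\tau))|\ge e^{-(1+\epsilon)\tau a}\qquad(a\ge0),\tag{4.1}
$$

$$
|B(a+i\xi)|\le e^{-(1-\epsilon)\tau a}\qquad(|\xi|\le\omega(\tau),\ 0\le a\le\epsilon'\omega(\tau)).\tag{4.2}
$$

The first lemma says that, up to time $\tau$, an annihilator has almost no frequencies below $\omega(\tau)$.

**Lemma 4.1.** *Let $\nu$ be an annihilator and let $\zeta$ have Fourier transform in $C_c^\infty(-1,1)$. Put $\zeta_\tau(t)=\omega(\tau)\zeta(\omega(\tau)t)$. Then $\sup_{x\le\tau}|\zeta_\tau*\nu(x)|\to0$ as $\tau\downarrow0$.*

*Proof.* With $\omega=\omega(\tau)$, we have

$$
\zeta_\tau*\nu(x)=\frac1{2\pi}\int\widehat\zeta(\xi/\omega)e^{i\xi x}H(i\xi)\,d\xi .
$$

For a small fixed $\epsilon$, the integrand is supported in $|\xi|\le\omega'=\omega((1+3\epsilon)\tau)$. Let $a_0=\epsilon'\omega'$. By (4.2), for $x\le\tau$,

$$
|e^{\lambda x}H(\lambda)|\le\|\nu\|e^{-\epsilon\tau\operatorname{Re}\lambda}\qquad(0\le\operatorname{Re}\lambda\le a_0,\ |\operatorname{Im}\lambda|\le\omega').
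$$

Take the $M$-th primitive of $e^{\lambda x}H(\lambda)$ based at $a_0$, integrating first vertically and then horizontally. At $i\xi$ it is bounded by $C(\omega^Me^{-\epsilon\tau a_0}+\tau^{-M})\le C\tau^{-M}$. After $M$ integrations by parts, $|\zeta_\tau*\nu(x)|\le C\omega(\tau\omega)^{-M}$. This tends to zero if $M$ is large. ∎

**Lemma 4.2.** *Let $\psi\in\mathcal E\cap L^1(0,\infty)$. Suppose that some annihilator $\nu$ satisfies*

$$
J(\delta):=\int\psi(t-\delta)\,d\nu(t)\ge c\,\delta\quad\text{for almost all small }\delta>0 .
$$

*Then $\psi$ has at most $(2+o(1))N(\tau)$ zeros in $[\tau,1]$, counted with multiplicity.*

*Proof.* **Step 1.** The function $F(\lambda)=\int_0^\infty\psi(t)e^{\lambda t}dt$ continues meromorphically, with poles in $\Lambda$. Termwise integration shows that, for $x>0$ and $\operatorname{Im}\lambda>0$,

$$
F(\lambda)=\int_0^x\psi(t)e^{\lambda t}dt+i\int_0^\infty\psi(x+iy)e^{\lambda(x+iy)}dy.\tag{4.3}
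$$

Let $G=BF$. For finite sums, the maximum principle gives $|G|\le\|\psi\|_1$ on $\{\operatorname{Re}\lambda\ge0\}$. Integrate $F(\lambda)e^{-\lambda(x+iy)}$ around the half-strip $\{\operatorname{Re}\lambda>0,\ |\operatorname{Im}\lambda|<\omega((1-\epsilon)x)\}$. The residue theorem and (4.1) give, for small $x$,

$$
|\psi(x+iy)|\le C_\epsilon\|\psi\|_1\,\omega(x)\,e^{\omega((1-\epsilon)x)|y|}.\tag{4.4}
$$

Our $\psi$ is an $L^1$ limit of finite sums, obtained by translating and truncating. By (2.4), both bounds pass to the limit.

The function $J$ is integrable, compactly supported and zero for $\delta<0$. Its Laplace transform is $FH$, and $|FH|\le\|\nu\||G|$. The hypothesis therefore gives

$$
|G(\lambda)|\ge c\lambda^{-2}\quad\text{for large real }\lambda.\tag{4.5}
$$

**Step 2.** Put $S=\tau^{-1/(2s-1)}$ and $U_\tau(z)=S^{-1}\log|\psi(\tau z)|$. By (4.4), these subharmonic functions are locally bounded above on $\{\operatorname{Re}z>0\}$ as $\tau\to0$.

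By [8, Theorem 4.1.9], every sequence $\tau\to0$ has a subsequence along which $U_\tau$ converges either in $L^1_{\rm loc}$ to a subharmonic $U$, or locally uniformly to $U\equiv-\infty$. Moreover, $\limsup\sup_{\mathcal K}U_\tau\le\sup_{\mathcal K}U$ on compact sets $\mathcal K$. By (4.4), $U(x+iy)\le\omega(x)|y|$.

We claim that $U=0$ on $(0,\infty)$. Suppose $U(x_0)<0$. Then there are $x_1<x_0<x_2$ and $\epsilon_1>0$ such that, eventually,

$$
|\psi(\tau z)|\le e^{-\epsilon_1S}\quad\text{on }[x_1,x_2]+i[-\epsilon_1,\epsilon_1].
$$

Fix $x_3\in(x_0,x_2)$ and consider

$$
\lambda=\frac S\tau(a+i\xi),\qquad a_0/2<a<a_0,\qquad\omega(x_3)<\xi<\omega(x_0).
$$

Use (4.3) with $x=\tau x_2$. The segment $[0,\tau x_1]$ contributes at most $\|\psi\|_1e^{Sax_1}$. On the rest of the contour, use the last bound up to height $\epsilon_1\tau$, and (4.4) with $(1-\epsilon)x_2>x_3$ above it. This part contributes at most $Ce^{S(ax_2-\epsilon_2)}$, where $\epsilon_2>0$ does not depend on $a_0$.

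For small $a_0$ we thus have $|F(\lambda)|\le Ce^{Sax_1}$. By (4.2), we also have $|B(\lambda)|\le e^{-Sa(x_0+x_1)/2}$. So the uniformly bounded functions $z\mapsto G(Sz/\tau)$ are $O(e^{-cS})$ on a fixed open set. The two-constants theorem gives $|G(S/\tau)|\le Ce^{-c'S}$, contradicting (4.5).

**Step 3.** Let $\mathfrak m$ be the Riesz measure of $U$. Since $U(x)=0$, Jensen's formula gives

$$
\int_0^r\mathfrak m(\{|z-x|<t\})\frac{dt}t\le\frac{2r}\pi\,\omega(x-r)\qquad(0<r<x).
$$

Integrate over $x\in[1-r,2+r]$. The left side becomes at least $2r\,\mathfrak m([1,2])$. Letting $r\to0$, we find $\mathfrak m([1,2])\le\frac1\pi\int_1^2\omega$.

The Riesz measures of $U_\tau$ converge weakly to $\mathfrak m$. Hence $\psi$ has at most $(2+o(1))(N(\tau)-N(2\tau))$ zeros in $[\tau,2\tau]$. Summing over dyadic intervals proves the lemma. ∎

The last lemma supplies the adjoint states for both examples.

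**Lemma 4.3.** *Let $q_0$ be continuous and nondecreasing on $[0,3]$ and positive on $(0,3]$. There is a sequence of numbers $a\downarrow0$ with the following property. For each $a$ there are $V\in(0,1)$, a finite measure $\gamma\ge0$ on $[0,3]$, and $\psi\in\mathcal E$ with $\psi\ge0$ on $(0,3]$ and $\int_0^3\psi q_0=1$, such that, with*

$$
q=q_0\big(\chi_{(0,3)}-V^{-1}\chi_{(a,a+1)}\big),
$$

*the following hold.*

1. *The measure $\gamma-q\,d\tau$ is an annihilator, and $\int\psi q=0$.*
2. *We have $\int_{[0,1]}\psi(\tau+\delta)\,d\gamma\to0$ as $\delta\downarrow0$. In particular, $\gamma|_{(0,1]}$ is carried by the zeros of $\psi$.*
3. *We have $(\psi q_0)(a)>(\psi q_0)(a+1)$.*
4. *As $a\to0$, $\ \int_a^{\sigma_0}\psi q_0\to1$ and $\ \sup_{\tau\ge0}\int_{\sigma_0}^\infty e^{L\sigma}|\psi(\tau+\sigma)|\,d\sigma\to0$.*

*Proof.* Let $\mathcal P$ be the set of $\psi\in\mathcal E$ with $\psi\ge0$ on $(0,3]$ and $\int_0^3\psi q_0\le1$. By (2.4) and Fatou's lemma, $\mathcal P$ is compact for the family of norms $\sum|c_\ell|e^{-\epsilon\ell}$, $\epsilon>0$. For $0<a<1$ define

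$$
V(a)=\max_{\psi\in\mathcal P}\int_a^{a+1}\psi q_0 .
$$

A maximizer has $\int_0^3\psi q_0=1$, and $V(a)<1$ by analyticity. Testing with multiples of $e^{-\ell\tau}$ for large $\ell$ shows that $V(a)\to1$ as $a\to0$.

The function $V$ is locally Lipschitz. Hence there are arbitrarily small $a$ at which $V'(a)$ exists and is negative. At such a point, a maximizer satisfies $V'(a)=(\psi q_0)(a+1)-(\psi q_0)(a)$. This is (3).

By the definition of $V$, the functional $\phi\mapsto\int\phi q$ is non-negative on finite sums $\phi\in\mathcal E$ that are non-negative on $[0,3]$. These include a strictly positive function. By the Riesz–Krein extension theorem, the functional is represented by a measure $\gamma\ge0$. This gives (1).

Since $q_0$ is nondecreasing, dominated convergence yields

$$
\int\psi(\tau+\delta)\,d\gamma=\int\psi(\tau+\delta)q(\tau)\,d\tau\longrightarrow\int\psi q=0 .
$$

The integrand on the left is non-negative on $[0,1]$ and at least $-o(1)$ on $[1,3]$. This proves the limit in (2), and Fatou's lemma gives the statement on zeros.

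Finally, $\int_2^3\psi q_0\le1-V(a)\to0$. Every limit point of the maximizers in $\mathcal P$ therefore vanishes on $(2,3)$, hence identically. So $\sum|c_\ell|e^{-\ell\sigma_0}\to0$. Together with $\int_0^a\psi q_0\le1-V(a)$ and $\min\Lambda\ge L+1$, this proves (4). ∎

## 5. Proofs of the main results

In this section, $\tau=T-t$ denotes the remaining time.

**Proof of Theorem 2.2.**

**Step 1: the adjoint state.** Put $q_1(\tau)=\int_0^\tau\int_{\mathcal O}k(\sigma,d)\,dy\,d\sigma$ and $q_0(\tau)=q_1(\min(\tau,\sigma_0))$. By Lemma 3.3(1), $q_0$ satisfies the hypotheses of Lemma 4.3, and $q_0\le C\tau^{p-1}$. Take $a,\psi,\gamma$ from that lemma and set

$$
\Psi(y,\tau)=\sum_{\lambda_n\in\Lambda}\frac{c_{\lambda_n}}{\beta_n}e^{-\lambda_n\tau}f_n(y)=\int_0^\infty k(\sigma,d)\,\psi(\tau+\sigma)\,d\sigma .
$$

For $0<\tau\le a/2$ and $t\ge a$ we have $t-\tau\ge t/2$. Lemma 3.3(1) therefore gives

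$$
\Psi(y,\tau)\ge d^{1-s}\Big(c\int_a^{\sigma_0}\psi q_0-C\int_{\sigma_0}^\infty e^{L\sigma}|\psi(\tau+\sigma)|\,d\sigma\Big),
$$

with $c,C$ independent of $a$. By Lemma 4.3(4), we can fix $a<\sigma_0$ so that

$$
\Psi(y,\tau)\ge c\,d^{1-s}\qquad(0<\tau\le a/2).\tag{5.1}
$$

Choose $T\in(0,a/2)$ with $\psi(T)>0$. Then $\gamma([T,T+\epsilon])=0$ for some $\epsilon\in(0,a/2)$. Also $\gamma([0,T])>0$, since otherwise the Laplace transform of $\gamma-q\,d\tau$ would be negative at all large real points.

**Step 2: the initial datum.** Let $\varsigma_j$ be even bounded probability densities on $\mathcal O\cap\{d<1/j\}$. By (2.1), along a subsequence, the limits

$$
\beta_n^*=\lim_j\Gamma(1-s)\int d^sf_n\,\varsigma_j\,dy
$$

exist for all $n$. They vanish for odd eigenfunctions and, by (3.8), equal $\beta_n$ for $\lambda_n\in\Lambda$.

The steady state has Fourier coefficients $\widehat u_n=\lambda_n^{-1}\int_{\mathcal O}f_n$. Define $u_0$ by

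$$
(u_0,\varphi_n)=e^{\lambda_nT}\Big(\widehat u_n-\beta_n^*\int_{[0,T]}e^{-\lambda_n\tau}d\gamma\Big).
$$

For $\lambda_n\in\Lambda$ we have $\widehat u_n=\beta_n\int_0^\infty e^{-\lambda_n\tau}q_1\,d\tau$, and $q=q_1$ on $(0,T+\epsilon)$. By Lemma 4.3(1), the corresponding coefficients of $u_0$ are $O(|\beta_n|e^{-\epsilon\lambda_n})$. Only finitely many other coefficients are nonzero, so $u_0\in L^2$.

Let $\gamma_j\ge0$ be bounded functions on $(0,T)$ converging weakly to $\gamma|_{[0,T]}$. By (3.8), the functions $\Gamma(1-s)d^s\varsigma_j(y)\gamma_j(T-t)$ satisfy the hypotheses of Lemma 3.4. Hence $T_{\min}\le T$.

**Step 3: loss of mass.** Let $g_j$ be controls in times $T_j=T+\epsilon_j$, where $0\le\epsilon_j\to0$. Identity (2.2) reads

$$
\int e^{-\lambda_n(T_j-t)}f_n\,dg_j=(1-e^{-\lambda_n\epsilon_j})\widehat u_n+\beta_n^*\int_{[0,T]}e^{-\lambda_n(\tau+\epsilon_j)}d\gamma.\tag{5.2}
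$$

Take first $n=1$ and then one $\lambda_n\in\Lambda$. By (2.1) and $\gamma([0,T])>0$, the integrals $\int d^{-s}dg_j$ eventually lie between two positive constants.

Now multiply (5.2) by $c_{\lambda_n}e^{-\lambda_n\delta}/\beta_n$ and sum over $\Lambda$, which (3.8) permits. For small $\delta>0$, (5.1) gives

$$
c\limsup_j\int d^{1-s}dg_j\le\int_{[0,T]}\psi(\tau+\delta)\,d\gamma .
$$

The right side tends to zero with $\delta$. By Hölder's inequality,

$$
\int dg_j\le\Big(\int d^{1-s}dg_j\Big)^s\Big(\int d^{-s}dg_j\Big)^{1-s}\longrightarrow0 .
$$

A control in time $T$, viewed as a constant sequence, would thus be both zero and nonzero. So there is no control in time $T$, nor in any shorter time. Therefore $T_{\min}=T$, and both assertions follow. ∎

**Proof of Theorem 2.3.**

**Step 1: reduction to an annihilator.** Let $\bar g$ be the marginal of $w\,dg$ in the variable $\tau$, extend $\widehat a$ by zero outside $[0,T]$, and put

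$$
\varrho(\tau)=\int_{\{\tau'<\tau\}}w(d)\,r(\tau-\tau',d)\,(dg-\widehat g\,dy\,d\tau').
$$

Divide (2.2) by $f_n(1+D)$ and use Lemma 3.3(2). The measure $\nu_0=\bar g+(\varrho-\widehat a)\,d\tau$ on $[0,T]$ then satisfies

$$
\Big|\int e^{-\ell\tau}d\nu_0\Big|\le C\ell^2e^{-\ell T}\qquad(\ell\in\Lambda).
$$

By (2.4), $|\int\phi\,d\nu_0|\le C\|\phi\|_{L^1(T/2,3T/4)}$ for finite sums $\phi\in\mathcal E$. The Hahn–Banach theorem gives a bounded function $b$, supported in $[T/2,T]$, such that $\nu=\nu_0-b\,d\tau$ is an annihilator. Restrict $\varrho$ to $[0,T]$ and write $I(\sigma)=\sigma^{\rho-1}\chi_{\{\sigma>0\}}$. Then

$$
\bar g=\nu+(\widehat a+b-\varrho)\,d\tau,\qquad|\varrho|\le C\,I*(\bar g+\widehat a).\tag{5.3}
$$

**Step 2: the upper bound.** In Lemma 4.1 choose $\zeta\ge0$ with $\zeta\ge1$ on $[-1,1]$, and let $Z=\zeta_\tau*\bar g$. For $x\le\tau$ and any $\sigma_1>0$, (5.3) gives

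$$
Z(x)\le C+C(I*Z)(x)\le C+C\sigma_1^\rho\sup_{x'\le\tau}Z(x')+C\sigma_1^{\rho-1}\|\bar g\| .
$$

Fixing $\sigma_1$ small, we obtain $\sup_{x\le\tau}Z\le C$ for all small $\tau$. Apply this with $2\tau$ in place of $\tau$. Every interval $J\subset(-\infty,2\tau]$ of length $1/\omega(\tau)$ then satisfies

$$
\bar g(J)\le C|J|,\qquad
\int_J|\varrho|\le C\int_0^{2\tau}\sigma^{\rho-1}\big(\bar g(J-\sigma)+|J|\big)d\sigma\le C\tau^\rho|J|.\tag{5.4}
$$

This proves the upper bound and the absence of mass at $\tau=0$.

**Step 3: the lower bound.** Let $x=\tau-\theta\Delta(\tau)/2$. For any $\zeta$ as in Lemma 4.1, relations (5.3), (5.4) and the rapid decay of $\zeta$ imply

$$
\zeta_\tau*\bar g(x)=\zeta_\tau*\widehat a(x)+o(1).
$$

We use a test function familiar from extremal problems for band-limited functions (compare [11]):

$$
\zeta(t)=(\pi^2\theta^2-t^2)\,|\widehat\phi(t)|^2,\qquad\phi\in C_c^\infty(-\tfrac12,\tfrac12).
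$$

If $\underline a$ is the essential lower limit of $\widehat a$ at $0^+$, Plancherel's identity gives

$$
\liminf_{\tau\downarrow0}\zeta_\tau*\widehat a(x)\ge2\pi\underline a\,\big(\pi^2\theta^2\|\phi\|_2^2-\Theta\|\phi'\|_2^2\big).
$$

This is positive when $\phi$ is close to $\cos\pi t$ in $H_0^1(-\frac12,\frac12)$. On the other hand, $\zeta\le0$ outside $(-\pi\theta,\pi\theta)$ and $\bar g\ge0$. Therefore

$$
c\le\zeta_\tau*\bar g(x)\le\omega(\tau)\|\zeta\|_\infty\,\bar g\big((\tau-\theta\Delta(\tau),\tau)\big),
$$

which is the lower bound.

Since $\Delta(\tau)=o(\tau)$, the function $N$ changes by $\theta+o(1)$ across each such interval. Placing the intervals end to end and letting $\theta\downarrow\sqrt\Theta$ gives the last assertion. ∎

**Proof of Theorem 2.4.**

**Step 1: the data.** Apply Lemma 4.3 with $q_0=1$, and set

$$
\Psi(y,\tau)=\sum_{\lambda_n\in\Lambda}c_{\lambda_n}e^{-\lambda_n\tau}\frac{f_n(y)}{f_n(1+D)}=w(d)\Big(\psi(\tau)+\int_0^\infty r(\sigma,d)\psi(\tau+\sigma)\,d\sigma\Big).
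$$

Since $w\ge1$, Lemmas 3.3(2) and 4.3(4) give, for small $a$,

$$
\Psi(y,\tau)\ge\psi(\tau)+\tfrac12(D-d)\qquad(0<\tau\le a).\tag{5.5}
$$

Let $\bar w=\int_{\mathcal O}w\,dy$ and $\bar r(\sigma)=\int_{\mathcal O}w\,r\,dy$. The Volterra equation $\bar wv+\bar r*v=1$ has a continuous solution, independent of $a$, with $v(0)=1/\bar w$. Fix $a$ so small that (5.5) holds and $v>0$ on $[0,a]$. Put

$$
T=a/2,\qquad\widehat g(t)=v\big((T-t)^+\big),\qquad g_*=\tfrac12(\delta_{1+D}+\delta_{-1-D})\otimes\gamma|_{[0,T]},
$$

where $\gamma$ is read in the variable $\tau$.

For $\lambda_n\in\Lambda$, the integrals of $e^{-\lambda_n\tau}f_n$ against $g_*$ and against $\widehat g$ over $\mathcal O\times(0,T)$ both equal

$$
f_n(1+D)\Big(\int_0^Te^{-\lambda_n\tau}d\tau+O(e^{-\lambda_nT})\Big).
$$

For $g_*$ this follows from Lemma 4.3(1), and for $\widehat g$ from Lemma 3.3(2) and the Volterra equation. For odd eigenfunctions both integrals vanish.

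Since $\sum f_n(1+D)^2<\infty$, identity (2.2) with $g=g_*$ defines a function $z=\widehat u_0-u_0$ in $L^2$. We take $\widehat u_0=1+z^+$ and $u_0=1+z^-$. Then $g_*$ is a control in time $T$. It is a weak limit of bounded non-negative functions on $\mathcal O\times(0,T)$, so $T_{\min}\le T$ by Lemma 3.4.

**Step 2: the support.** Let $g$ be any control in time $T$. It has the same moments as $g_*$, so

$$
\int\Psi(y,\tau+\delta)\,dg=\int_{[0,T]}\psi(\tau+\delta)\,d\gamma\longrightarrow0\qquad(\delta\downarrow0).
$$

By Theorem 2.3, $g$ is nonzero and has no mass at $\tau=0$. By (5.5) and Fatou's lemma, it is carried by

$$
\{\pm(1+D)\}\times\{\tau\in(0,T]:\psi(\tau)=0\}.
$$

In particular, there is no bounded control in time $T$, nor in any shorter time. Hence $T_{\min}=T$. The zeros of $\psi$ can accumulate only at $\tau=0$, so $g$ has the stated form.

**Step 3: counting.** Let $\nu=\gamma-q\,d\tau$. Since $\psi\ge0$ on $(-\infty,3]$ and $\int\psi q=0$, we have for small $\delta>0$

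$$
\int\psi(t-\delta)\,d\nu(t)\ge\int\psi(t)\big(q(t)-q(t+\delta)\big)dt\ge\frac1V\Big(\int_{a-\delta}^a\psi-\int_{a+1-\delta}^{a+1}\psi\Big)\ge c\,\delta .
$$

The last inequality is Lemma 4.3(3). Thus Lemma 4.2 applies.

The zeros of $\psi$ in $(0,T]$ are at least double. So $g$ has at most $(1+o(1))N(\tau)$ active instants in $[0,T-\tau]$. Theorem 2.3, with $\Theta=1$, gives the reverse inequality. Therefore $k\sim N(T-t_k)$, that is, $T-t_k\sim A_sk^{1-2s}$. ∎

## 6. Concluding remarks

For symmetric regions, the separation hypothesis of [2, Theorem 2.6] is necessary. Under that hypothesis, the measure it provides is never a finite sum of impulses and need not be a function. The following questions remain open.

1. **Non-symmetric regions.** Theorem 2.3 needs no symmetry, but both examples do. For a one-sided region the odd modes impose further constraints, and the optimal constant may be different.
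2. **General data.** The data in Theorems 2.2 and 2.4 come from an extremal problem and are not explicit. We do not know whether minimal-time controls are purely atomic for all data, or whether a moving point mass can occur.
3. **Dependence of attainment on the data.** When $\mathcal O$ touches the interval, it would be of interest to characterize the data for which $T_{\min}$ is attained, starting with pairs of steady states.
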